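# Global Guarantees for the Splitting Rule of LinCDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** LinCDE (Gao and Hastie, 2022) estimates conditional densities by trees whose leaves are spline exponential families. It ranks splits by a quadratic statistic, which is known to approximate the likelihood gain only when the two children are nearly alike. In this paper, we prove that the two quantities agree up to a constant factor without any closeness of the children, provided their spline moments are those of distributions bounded above and below. The constant does not depend on the number of splines, the number of bins, the penalty, or the balance of the split. The same uniformity holds for the cubic remainder, and both results extend to boosting. We also compute the exact gain to relative accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ banded linear solves. Examples show that neither bound on the distributions can be dropped, and that the result fails for general bases.

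## 1. Introduction

A likelihood-based tree should choose the split with the largest likelihood gain $G$. When the leaves carry flexible densities, evaluating $G$ takes two nonlinear fits per candidate. Gao and Hastie (2022) avoid these fits by using a quadratic form $Q$ in the difference of the children's average sufficient statistics. Their central result (Proposition 2, extended to boosting in Proposition 5) gives

$$G=Q+O(\|\bar z_L-\bar z_R\|^3).\tag{1}$$

There are two difficulties with (1). First, it is informative when the children are similar, whereas a tree looks for children that are different. Gao and Hastie note this gap and support the remaining case by simulation. Second, the hidden constant depends on the parent fit and on the number $k$ of splines, which must grow for the density estimate to be consistent.

In this paper, we remove both difficulties. Under a boundedness condition on each child, with no smoothness assumed, we show that

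$$C^{-1}Q\le G\le CQ,$$

where $C$ is free of $k$, the binning, the penalty and the children's proportions. The split that LinCDE selects therefore earns a fixed fraction of the best gain. If the true conditional density is bounded above and below, the condition holds with high probability at all nodes of size at least $k$ times a logarithmic factor.

Section 2 gives the setting and reviews earlier work. We then proceed in three steps:

- In Section 3, we bound the penalized Lindsey fit in the supremum norm. This is the main technical result.
- In Section 4, we prove the global comparison for LinCDE trees and give a fast refinement of $Q$.
- In Section 5, we extend the comparison to LinCDE boosting.

Section 6 examines the assumptions, and Section 7 concludes. The proofs are in the appendices.

## 2. Background

In this section, we fix the notation and describe what is already known.

### 2.1 Problem Formulation

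The response lies in $[0,1]$. Densities and norms $\|\cdot\|_s$ refer to a probability measure $\mu$. This is either Lebesgue measure or, as in the method of Lindsey (1974), the uniform distribution on the midpoints of $B$ equal bins. In the latter case responses are rounded to midpoints.

The knots cut $[0,1]$ into $K\ge2$ intervals with lengths in $[h,\sigma h]$. The intervals are half-open, except for the last. Let $V$ be the space of $C^{r-1}$ splines of degree $r\ge1$, or the space of natural cubic splines ($r=3$). With bins, we assume $Bh\ge r+1$. Write $V=\operatorname{span}(1,z_1,\dots,z_k)$ with $\dim V=k+1$. The penalty is

$$J(u,g)=\lambda\int_0^1u^{(m)}g^{(m)}\,dy,\qquad J(u)=J(u,u),\qquad \lambda\ge0,\quad 1\le m\le r.$$

LinCDE uses natural cubic splines and $m=3$. Forty bins with ten equal knot intervals satisfy our assumptions.

Fix $A\ge1$ and a carrying density $\kappa$ with values in $[1/A,A]$. **Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $A$, $r$ and $\sigma$.** For example, $k\asymp1/h$.

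For a region $E$, let $\nu_E(u)$ be the average of $u(y_i)$ over $x_i\in E$. The fit $u_E$ maximizes

$$\ell_E(u)=\nu_E(u)-\log\int\kappa e^u\,d\mu-J(u),\qquad u\in V.\tag{2}$$

Consider a parent with fit $u_0$. Its children $L$ and $R$ hold fractions $p\in(0,1)$ and $q=1-p$ of its observations. Put $D=\nu_L-\nu_R$, so that $D(z)=\bar z_L-\bar z_R$. The gain per observation and the LinCDE statistic are

$$G=p\{\ell_L(u_L)-\ell_L(u_0)\}+q\{\ell_R(u_R)-\ell_R(u_0)\},\qquad Q=\frac{pq}2D(z)^\top H^{-1}D(z).\tag{3}$$

Here $H$ is the negative Hessian of (2) at $u_0$ in the basis $z$. If a child's maximum is not attained, we use the supremum.

**Definition 1.** A finite measure $\nu$ on the support of $\mu$ is *$A$-regular* if

$$\nu\ge\mu/A\quad\text{(floor)},\qquad \nu(I)\le A\mu(I)\text{ for every knot interval }I\quad\text{(cap)}.$$

A region $E$ is $A$-regular if $\nu_E$ agrees on $V$ with an $A$-regular probability measure.

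The condition involves only $\bar z_E$, so it allows empty bins and ties. It does not require two regular regions to resemble each other.

We measure a linear functional $F$ on $V$ by

$$\|F\|_s=\inf\Big\{\|\delta\|_s:\ F(g)=\int g\delta\,d\mu\text{ for all }g\in V\Big\}.$$

If the children have the spline moments of densities $f_L$ and $f_R$, then $\|D\|_s\le\|f_L-f_R\|_s$.

### 2.2 Literature

One line of work replaces an exact split criterion by an expansion around the parent (Chen and Guestrin, 2016; Athey et al., 2019). Global comparisons are available in special settings. Bourel (2026) bounds Bregman gains from below, taking strong convexity as an assumption. Liu and Guo (2026) show that the second-order decrease controls the actual decrease for a Hellinger risk with scalar leaves. Neither gives a two-sided bound that is uniform in the dimension of the leaf model.

Another line uses generalized self-concordance (Bach, 2010; Ostrovskii and Bach, 2021). It compares the Hessians of (2) at $u$ and $u+v$ up to a factor $e^{O(\|v\|_\infty)}$. For unpenalized splines, the usual way to control this factor is the inequality $\|v\|_\infty\le C\sqrt k\|v\|_2$. That argument covers $\|D\|_2\lesssim k^{-1/2}$, a shrinking neighborhood of identical children. Our comparison has no such radius.

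A third line studies logspline fits. Stone (1989, 1990) gives supremum-norm bounds for continuous positive densities. Barron and Sheu (1991) work with smooth log-densities, as do Koo and Kooperberg (2000) for binned data. Huang and Su (2021) allow penalties, assuming Sobolev smoothness and, for light penalties, $k^2/n\to0$. In these arguments the fit is bounded because it is uniformly close to the truth. For a merely bounded density, no such closeness is available.

For *linear* spline projections, supremum-norm stability is classical (Douglas et al., 1975; Shadrin, 2001). We borrow the use of localized test functions from Nitsche and Schatz (1974) and Crouzeix and Thomée (1987). The obstacle in our problem is that the curvature $e^u$ vanishes as $u\to-\infty$. We overcome it by localizing at a scale that depends on the unknown size of the fit.

## 3. Lindsey's Method

In this section, we show that regular data have a bounded fit. We state the result for the score equation with a general weight, which boosting will need.

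**Theorem 2 (Boundedness of the fit).** *Let $w$ be measurable with values in $[1/A,A]$, and let $\nu$ be $A$-regular. If $u\in V$ satisfies*

$$\int we^ug\,d\mu+2J(u,g)=\int g\,d\nu\qquad\text{for all }g\in V,\tag{4}$$

*then $\sup_{[0,1]}|u|\le C$. Moreover, in an $A$-regular region the maximizer of (2) exists, and the fitted density takes values in $[c,C]$.*

For $\lambda=0$ there is a converse. The fitted density then has the same spline moments as the data, so a region whose fit is bounded above and below is regular.

## 4. LinCDE Trees

In this section, we compare $G$ with $Q$ and then show how to recover $G$ cheaply.

### 4.1 The Quadratic Statistic

**Theorem 3 (Global improvement approximation for LinCDE trees).** *If both children are $A$-regular, then*

$$C^{-1}Q\le G\le CQ,\qquad |G-Q|\le C\min\big\{\|D\|_\infty Q,\ pq\|D\|_3^3\big\}.\tag{5}$$

*In particular, among any finite set of splits with $A$-regular children, a maximizer of $Q$ has gain at least $C^{-2}\max G$.*

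The first bound covers the splits for which (1) is uninformative. For fixed $k$ the second recovers (1), with an additional factor $pq$, and it remains valid as $k$ grows.

Regularity holds for random data as soon as the nodes are moderately large.

**Proposition 4.** *Given the covariates, let the responses be independent with densities taking values in $[1/A,A]$. Let $\mathcal C$ be a finite family of regions determined by the covariates, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every region in $\mathcal C$ with at least $Ck\log(2k|\mathcal C|/\alpha)$ observations is $2A$-regular.*

With $n$ observations and $d$ covariates, nodes of depth at most $T$ select at most $(2dn)^T$ nonempty subsets of the sample. A minimum node size of $Ck\{T\log(2dn)+\log(2k/\alpha)\}$ thus makes (5) hold simultaneously for all splits that the algorithm could examine.

We do not evaluate $C$. In the population limit with fine knots, however, the ratio has explicit bounds that do not involve $A$.

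**Proposition 5.** *Let $\mu$ be Lebesgue measure and fix $p$. Let $\nu_L,\nu_R$ have fixed, distinct densities with values in $[1/A,A]$. As $h\to0$ and $\lambda\to0$, the ratio $G/Q$ converges, and*

$$\frac{2pq\log(q/p)}{q-p}\le\lim\frac GQ\le2\max\Big\{\frac qp\log\frac1q,\ \frac pq\log\frac1p\Big\}.$$

*For $p=1/2$ the range is $[1,2\log2]$, the left side being defined by continuity.*

### 4.2 Refining the Splitting Step

The space $V$ has a nonnegative local basis $N_0,\dots,N_k$ summing to one (Appendix A). Write $|F|=\max_j|F(N_j)|/h$. For a child $E$, consider the Poisson form of (2),

$$\Phi_E(u)=\nu_E(u)-\int\kappa e^u\,d\mu+1-J(u).$$

It has the same maximum as $\ell_E$, and it equals $\ell_E$ when $\int\kappa e^ud\mu=1$.

- *Refinement (LinCDE tree).* In each child $E$, start from the parent fit $u^0=u_0$, normalized so that $\int\kappa e^{u_0}d\mu=1$.
  1. Compute the Newton direction $v$ of $\Phi_E$ at $u^t$.
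  2. Find the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ with $|\Phi_E'(u^t+\theta v)|\le(1-\theta/2)|\Phi_E'(u^t)|$.
  3. Set $u^{t+1}=u^t+\theta v$ and repeat.

Let $G^t$ be the average of $\Phi_E(u^t)-\Phi_E(u_0)$ over the two children, with weights $p$ and $q$.

**Theorem 6.** *Let both children be $A$-regular and $0<\varepsilon\le1/4$. Then*

$$(1-\varepsilon)G\le G^t\le G\qquad\text{for all }t\ge C+\log_2\log_2(1/\varepsilon).$$

*With $B$ bins, each iteration costs $O(B)$ arithmetic operations. Given the parent fit and sorted covariates, a $(1-\varepsilon)$-optimal split among $S$ such candidates, in a node of size $n$, is found in $O(dn+SB\log\log(1/\varepsilon))$ operations.*

By comparison, Proposition 3 of Gao and Hastie (2022) gives $O(dnk+k^2B+k^3+Sk^2)$ operations for maximizing $Q$.

The iteration is a standard damped Newton method and does not use the value of $A$. What is new is the iteration count. Classical mesh independence (Allgower et al., 1986) is a local statement. Kitagawa et al. (2019) obtain global convergence in optimal transport by enforcing a floor on cell masses. Here the convexity of the exponential preserves the floor automatically.

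## 5. LinCDE Boosting

In this section, each observation carries its own current density estimate $f_i$. The objective becomes

$$\ell_E(u)=\nu_E(u)-\frac1{n_E}\sum_{x_i\in E}\log\int f_ie^u\,d\mu-J(u).\tag{6}$$

Define $u_0,u_L,u_R$ and $G$ as before. Let $H_E$ be the negative Hessian of $\ell_E$ at $u_0$. Put $D=\ell_L'(u_0)-\ell_R'(u_0)$, so that $D(z)$ is the difference of the children's average residuals. Gao and Hastie derive the first statistic below for $\lambda=0$, and propose the second as a cheaper surrogate:

$$Q=\frac{pq}2D(z)^\top(qH_L^{-1}+pH_R^{-1})D(z),\qquad \widetilde Q=\frac{pq}2D(z)^\top(pH_L+qH_R)^{-1}D(z).$$

**Theorem 7 (Global improvement approximation for LinCDE boosting).** *If both children are $A$-regular and every $f_i$ takes values in $[1/A,A]$, then (5) holds. In addition, $G\asymp\widetilde Q$.*

Theorem 3 is the case $f_i=\kappa$.

## 6. Necessity of the Assumptions

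In this section, $\mu$ is Lebesgue measure, $\kappa=1$ and $\lambda=0$. Except in (c), $V$ consists of all cubic splines on equally spaced knots.

**Proposition 8.**

(a) *Without the floor, $G/Q$ can be arbitrarily large or arbitrarily small, even with fixed knots and $p=1/2$.*

(b) *Without the cap, $Q/G$ can exceed $ck/\log k$ for large $k$, even when both densities are at least $1/2$.*

(c) *For a general sufficient statistic, $G/Q$ can be arbitrarily small, even with $k=1$, $p=1/2$ and densities in $[1/2,3/2]$.*

(d) *Let the responses be independent and uniform, with $n_L=\lfloor k\log k/30\rfloor$ and $n_R\ge Ck\log k$. Then $Q<\infty=G$ with probability tending to one as $k\to\infty$.*

Part (d) shows that, for a single split, the node size $k\log k$ given by Proposition 4 has the right order.

## 7. Discussion

We have shown that the quadratic rule of LinCDE is a constant-factor approximation to exact greedy likelihood maximization, uniformly in the size of the spline model. For trees, a few banded solves make the factor arbitrarily close to one.

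Three limitations remain. The constants from our proof grow quickly with $A$, and we do not know their best order. For boosting, boundedness of the current estimates is a hypothesis: it can be checked at each round, but we do not prove that it persists. Finally, we treat only univariate responses and knots with bounded mesh ratio.

## Appendix A. Spline Estimates

We use standard properties of B-splines (de Boor, 2001). They are nonnegative, sum to one, and are supported on at most $r+1$ knot intervals. Their derivatives of order $j\le r$ are at most $Ch^{-j}$. The coefficient of a spline $g$ on a B-spline is at most $C\sup_I|g|$ in absolute value, for any knot interval $I$ in the support of that B-spline.

If $I$ is a union of consecutive knot intervals and $P$ is a polynomial of degree at most $r$, then

$$\mu(I)\asymp|I|,\qquad \sup_I|P|\le\frac C{|I|}\int_I|P|\,d\mu.\tag{7}$$

For Lebesgue measure this is equivalence of norms. With bins, $I$ contains $n_I\ge r+1$ midpoints; put $a=\lfloor n_I/(r+1)\rfloor$. For $1\le j\le a$, the midpoints numbered $j,j+a,\dots,j+ra$ are at least $c|I|$ apart. Apply Lagrange interpolation to each of these disjoint tuples and average over $j$.

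For the full spline space, $N_j$ are the B-splines. For natural cubic splines, the boundary condition makes the second coefficient a fixed convex combination of the first and third, and likewise at the other end. Eliminating these two coefficients gives the $N_j$. In both cases (7) yields $h\sum|c_j|\le C\|\sum c_jN_j\|_1$. The Hahn–Banach theorem, together with $\|N_j\|_1\le Ch$, then gives

$$\|F\|_\infty\asymp|F|.\tag{8}$$

Given $\Lambda\in[h,1]$, group consecutive knot intervals into blocks $I_1,\dots,I_{K'}$ with lengths in $[\Lambda,(2+\sigma)\Lambda]$. To do so, close a block when its length reaches $\Lambda$, and attach any remainder to the last block. Define

$$a_i(u)=\frac1\Lambda\int_{I_i}|u|\,d\mu,\qquad b_i(u)^2=\Lambda^{2m-1}\int_{I_i}(u^{(m)})^2dy,\qquad |u|_i=\sup_{I_i}|u|+b_i(u).$$

A bar denotes a sum over neighboring blocks: $\bar x_i=\sum_{|l-i|\le2r}x_l$.

**Lemma 9.** *Let $u\in V$.*

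(i) *We have $|u|_i\le C(a_i+b_i)$, and $|u|_i\le Ca_i$ if $\Lambda=h$. For $y,y'\in I_i$,*
$$|u(y)-u(y')|\le C|u|_i(|y-y'|/\Lambda)^{1/2}.$$

(ii) *For each $i$ there is $g_i\in V$ with $0\le g_i\le1$ and $b_l(g_i)\le C$ for all $l$, which equals $1$ on $I_i$ and vanishes on $I_l$ for $|l-i|>2r$.*

(iii) *Let $0<\epsilon\le1$ and $\omega_i=e^{-\epsilon|i-i_0|}$ for some block $i_0$. There is $g\in V$ such that, for all $i$,*
$$|g-\omega_iu|_i\le C\epsilon\,\omega_i\overline{|u|}_i.$$
*If there is only one block, then $g=u$.*

**Proof.** (i) On $I_i$, write $u=P+\rho$, where $P$ is a Taylor polynomial of degree $m-1$. Cauchy–Schwarz gives $\Lambda^j\sup|\rho^{(j)}|\le Cb_i$ for $j<m$. Applying (7) to $P$ proves the first bound. Markov's inequality for polynomials then gives

$$\Lambda^j\sup_{I_i}|u^{(j)}|\le C|u|_i,\qquad j<m.\tag{9}$$

This yields the continuity bound for $m\ge2$; for $m=1$ use Cauchy–Schwarz. If $\Lambda=h$, the blocks are knot intervals, and (7) and Markov's inequality apply to $u$ itself.

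(ii) Suppose $K'\ge r+2$. Let $B_1,\dots,B_{K'+r}$ be the B-splines whose knots are the block boundaries. Set

$$\varphi_1=\sum_{j\le r+1}B_j,\qquad \varphi_{K'}=\sum_{j\ge K'}B_j,\qquad \varphi_j=B_j\quad(r+1<j<K'),$$

and let the other $\varphi_j$ be zero. These functions are nonnegative and sum to one. They are constant on the two end blocks, so they belong to $V$. Each $\varphi_j$ lives within $r$ blocks of $I_j$ and satisfies $|\varphi_j^{(l)}|\le C\Lambda^{-l}$ for $l\le m$. Take $g_i=\sum_{|j-i|\le r}\varphi_j$. If $K'\le r+1$, take $g_i=1$.

(iii) If $K'\le r+1$, take $g=u$. Otherwise, assign to each B-spline of the original mesh a knot interval in its support. Use the first interval for the first $r+1$ B-splines, and the last interval for the last $r+1$. For a continuous $f$, define each coefficient of $\Pi f$ to be that of the polynomial interpolating $f$ at $r+1$ equally spaced points of the assigned interval.

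Then $\Pi$ is linear and fixes splines. On a knot interval $I$ it satisfies $\sup_I|\Pi f|\le C\sup_{I^*}|f|$, where $I^*$ adds $r$ knot intervals on each side. Subtracting a Taylor polynomial of degree $m-1$ and using Markov's inequality gives

$$\int_I\{(\Pi f)^{(m)}\}^2dy\le C\int_{I^*}(f^{(m)})^2dy.\tag{10}$$

Put $u_j=\Pi(\varphi_ju)$, so that $\sum_ju_j=u$. On each end knot interval, $u_j$ is a constant multiple of $u$, so $u_j\in V$. It vanishes on $I_i$ for $|i-j|>2r$. By (9), (10) and Leibniz's rule, $|u_j|_i\le C\overline{|u|}_i$.

Take $g=\sum_j\omega_ju_j$. On $I_i$ we have $g-\omega_iu=\sum_{|j-i|\le2r}(\omega_j-\omega_i)u_j$, and in this sum $|\omega_j-\omega_i|\le C\epsilon\omega_i$. ∎

We will use the bounds $\sum\omega_i\le C/\epsilon$ and, for nonnegative $x_i$, $\sum\omega_i\bar x_i\le C\sum\omega_ix_i$. The next lemma is a weighted and penalized form of the classical linear stability result.

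**Lemma 10.** *Let $w$ take values in $[1/A,A]$. If $v\in V$ satisfies $\int wvg\,d\mu+2J(v,g)=F(g)$ for all $g\in V$, then $\|v\|_s\le C\|F\|_s$ for $2\le s\le\infty$.*

**Proof.** Take $\Lambda=\min\{1,\max(h,\lambda^{1/(2m)})\}$ and $\tau=\lambda\Lambda^{-2m}$. Let $\delta$ represent $F$, and put

$$\mathcal E_i=\frac1\Lambda\int_{I_i}v^2d\mu+\tau b_i(v)^2,\qquad \delta_i=\frac1\Lambda\int_{I_i}|\delta|\,d\mu.$$

Either $\Lambda=h$ or $\tau\ge1$, so Lemma 9(i) gives $|v|_i^2\le C\mathcal E_i$. Also, either there is one block or $\tau\le1$. Testing the equation with the function of Lemma 9(iii) therefore gives

$$\sum\omega_i\mathcal E_i\le C\epsilon\sum\omega_i\mathcal E_i+C\Big(\sum\omega_i\mathcal E_i\Big)^{1/2}\Big(\sum\omega_i\delta_i^2\Big)^{1/2}.$$

Fix a small $\epsilon$. Then $|v|_{i_0}^2\le C\sum_ie^{-\epsilon|i-i_0|}\delta_i^2$ for every $i_0$, which settles $s=\infty$. For finite $s$, Young's convolution inequality in $\ell^{s/2}$ and Jensen's inequality give $\Lambda\sum|v|_i^s\le C^s\Lambda\sum\delta_i^s\le C^s\|\delta\|_s^s$. ∎

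## Appendix B. Proofs

### B.1 Proof of Theorem 2

Let $M=\sup_{[0,1]}|u|$, and assume $M\ge1$. Choose

$$\Lambda=\min\{1,\max(h,(\lambda M)^{1/(2m)})\},\qquad \tau=\lambda\Lambda^{-2m},\qquad \gamma_i=\sqrt\tau\,b_i(u).$$

Block $i$ contributes $\Lambda\gamma_i^2$ to $J(u)$. Either $\Lambda=h$ or $\tau\ge1/M$, so Lemma 9(i) gives

$$|u|_i\le C(a_i+\sqrt M\gamma_i).\tag{11}$$

Moreover, either there is one block or $\tau\le1/M$.

*Step 1: local mass.* Let $W_i=\Lambda^{-1}\int_{I_i}we^ud\mu$. Test (4) with $g_i$ from Lemma 9(ii), which equals $1$ if there is one block. The cap and Cauchy–Schwarz give

$$W_i\le C(1+\bar\gamma_i/\sqrt M).\tag{12}$$

*Step 2: local coercivity.* Let $s_i$ be the supremum of $u_+$ on $I_i\cap\operatorname{supp}\mu$. Suppose $s_i>0$. By Lemma 9(i), $u\ge s_i-1$ on a subinterval of $I_i$ that meets $\operatorname{supp}\mu$ and has length at least $c\Lambda(1+|u|_i)^{-2}$. An interval meeting $\operatorname{supp}\mu$ has $\mu$-measure at least half its length. Hence, also when $s_i=0$,

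$$e^{s_i}\le C(1+W_i)(1+|u|_i)^2.$$

The floor gives $-\int_{I_i}u\,d\nu\ge A^{-1}\int_{I_i}u_-\,d\mu-s_i\nu(I_i)$, which by the cap is at least $\Lambda(a_i/A-Cs_i)$. Also $ue^u\ge-1$. Since the bound on $s_i$ is logarithmic, for every $\epsilon\in(0,1]$ we obtain

$$\frac1\Lambda\Big(\int_{I_i}we^uu\,d\mu-\int_{I_i}u\,d\nu\Big)\ge\frac{a_i}A-\epsilon(W_i+|u|_i)-C_\epsilon.\tag{13}$$

Here and below, only constants written $C_\epsilon$ depend on $\epsilon$.

*Step 3: localization.* Let $i_0$ be a block on which $|u|$ attains $M$. Test (4) with $g$ from Lemma 9(iii), and divide by $\Lambda$. On $I_i$, the part $\omega_iu$ contributes $\omega_i$ times the left side of (13), plus $2\omega_i\gamma_i^2$. The remainder contributes at most

$$|g-\omega_iu|_i\,(W_i+C+2\sqrt\tau\gamma_i)$$

in absolute value. This term vanishes if there is one block, and otherwise $\sqrt\tau\le M^{-1/2}$. Thus (11)–(13) imply

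$$\sum\omega_i\Big(\frac{a_i}A+2\gamma_i^2\Big)\le\sum\omega_i\Big\{C_\epsilon+C\epsilon(1+\bar a_i+\sqrt M\bar\gamma_i)\Big(1+\frac{\bar\gamma_i}{\sqrt M}\Big)\Big\}.$$

Because $\bar a_i\le CM$, we have $\bar a_i\bar\gamma_i/\sqrt M\le C(\bar a_i+\bar\gamma_i^2)$. The right side is therefore at most

$$\sum\omega_i\{C_\epsilon+C\epsilon(a_i+\gamma_i^2)+C\epsilon\sqrt M\gamma_i\}.$$

Now use $C\epsilon\sqrt M\gamma_i\le\gamma_i^2+C^2\epsilon^2M$. For small $\epsilon$, the terms in $a_i$ and $\gamma_i^2$ can be absorbed on the left. Since $\sum\omega_i\le C/\epsilon$, we get

$$a_{i_0}+\gamma_{i_0}^2\le C_\epsilon+C\epsilon M.$$

Substituting in (11) gives $M\le C_\epsilon\sqrt M+C\sqrt\epsilon M$. Fix $\epsilon$ so that $C\sqrt\epsilon\le1/2$. Then $M\le C$.

*Step 4: the fits.* We treat (6) with $f_i\in[1/A,A]$, which includes (2). Replace $\nu_E$ by the regular measure that agrees with it on $V$. Normalize $u$ to have maximum zero on $\operatorname{supp}\mu$. Then $\nu_E(u)\le-\|u\|_1/A$. For a fixed $V$, the Lipschitz constant of $u$ is $O(\|u\|_1)$, so

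$$-\log\int f_ie^ud\mu\le O(1)+\log(1+\|u\|_1).$$

Hence $\ell_E$ is coercive modulo constants. It is also strictly concave modulo constants, so it has a unique maximizer up to a constant.

Normalize that maximizer by $\int e^ud\mu=1$. It solves (4) with $w$ equal to the average of $f_i/\int f_ie^ud\mu$, which takes values in $[A^{-2},A^2]$. Steps 1–3 apply with $A^2$ in place of $A$. ∎

### B.2 Proof of Theorems 3 and 7

The parent is $A$-regular, being a mixture of its children. By Section B.1, we may normalize $u_0,u_L,u_R$ so that all three are bounded by $C$.

Write $F_E=\ell_E'(u_0)$. The parent's score equation is $pF_L+qF_R=0$, so $F_L=qD$ and $F_R=-pD$. It follows that $G=pG_L+qG_R$ and $Q=pQ_L+qQ_R$, where

$$G_E=\ell_E(u_E)-\ell_E(u_0),\qquad Q_E=\frac12\sup_{g\text{ nonconstant}}\frac{F_E(g)^2}{H_E(g,g)}.$$

We treat the left child; the right child is handled in the same way.

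*Step 1: comparison.* Let $v$ be $u_L-u_0$, centered under $\mu$. For $\theta\in[0,1]$, let $f_{i,\theta}$ be the density proportional to $f_ie^{u_0+\theta v}$. It takes values in $[c,C]$. The negative Hessian of $\ell_L$ at $u_0+\theta v$ is

$$H_\theta(g,g')=\frac1{n_L}\sum_{x_i\in L}\operatorname{Cov}_{f_{i,\theta}}(g,g')+2J(g,g'),$$

so $H_0=H_L$. Since a variance is a minimum over centering constants,

$$H_\theta(g,g)\asymp\operatorname{Var}_\mu(g)+J(g).\tag{14}$$

Let $\bar H=\int_0^1H_\theta\,d\theta$. From $\ell_L'(u_L)=0$ and Taylor's formula,

$$F_L(g)=\bar H(v,g),\qquad G_L=\int_0^1\theta H_\theta(v,v)\,d\theta.\tag{15}$$

By (14) and Cauchy–Schwarz,

$$Q_L\asymp\sup_g\frac{F_L(g)^2}{\bar H(g,g)}=\bar H(v,v)\asymp G_L.$$

Hence $G\asymp Q$. The forms $H_L$, $H_R$ and $pH_L+qH_R$ all satisfy (14), so $Q\asymp\widetilde Q$ as well.

*Step 2: remainder.* Let $v_0\in V$ be the centered solution of $H_0(v_0,\cdot)=F_L$. The derivative of $H_\theta(v,g)$ in $\theta$ is the average over $i$ of the central moments $\mathbb E[(v-\mathbb Ev)^2(g-\mathbb Eg)]$ under $f_{i,\theta}$. By Hölder's inequality,

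$$|H_\theta(v,g)-H_0(v,g)|\le C\Gamma(g),\qquad \Gamma(g)=\min\{\|v\|_3^2\|g\|_3,\ \|v\|_\infty\|v\|_2\|g\|_2\}.$$

We have $2Q_L=F_L(v_0)=\bar H(v,v_0)$ and $\bar H(v,v)=F_L(v)=H_0(v,v_0)$. Thus $|2Q_L-\bar H(v,v)|\le C\Gamma(v_0)$. By (15), $|2G_L-\bar H(v,v)|\le C\Gamma(v)$. Together these give

$$|G_L-Q_L|\le C\{\Gamma(v)+\Gamma(v_0)\}.\tag{16}$$

*Step 3: norms of $v$ and $v_0$.* By (14) and (15), $c\|v\|_2^2\le F_L(v)\le\|F_L\|_2\|v\|_2$, so $\|v\|_2\le C\|F_L\|_2$. The first identity in (15) reads

$$\int\bar wvg\,d\mu+2J(v,g)=F_L(g)+\int\delta g\,d\mu.$$

Here $\bar w$ and $\delta$ are the averages over $(i,\theta)$ of $f_{i,\theta}$ and of $f_{i,\theta}\int vf_{i,\theta}\,d\mu$, respectively. We have $\bar w\in[c,C]$ and $\|\delta\|_\infty\le C\|v\|_2\le C\|F_L\|_2$. Lemma 10 now gives $\|v\|_s\le C\|F_L\|_s=Cq\|D\|_s$ for $s\ge2$. The same argument with $\theta=0$ bounds $v_0$.

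Finally, (14) gives $\|v\|_2^2+\|v_0\|_2^2\le CQ_L$. Inserting these bounds in (16),

$$|G_L-Q_L|\le C\min\{\|D\|_\infty Q_L,\ q^3\|D\|_3^3\}.$$

Average over the children and use $pq^3+qp^3\le pq$. ∎

### B.3 Proof of Proposition 4

Fix a region $E$. Let $\bar f$ be the average of its response densities, and put $F(g)=\nu_E(g)-\int g\bar f\,d\mu$. Each $N_j(y_i)$ lies in $[0,1]$ and has variance at most $Ch$. By (8), Bernstein's inequality and a union bound over $j$,

$$\Pr\{\|F\|_\infty\ge1/(2A)\}\le2(k+1)e^{-cn_Eh}.$$

Outside this event, $F$ is represented by some $\delta$ with $\|\delta\|_\infty\le1/(2A)$, and $\int\delta\,d\mu=F(1)=0$. Then $(\bar f+\delta)\mu$ is a $2A$-regular probability measure that agrees with $\nu_E$ on $V$. A union bound over $\mathcal C$ finishes the proof. ∎

### B.4 Proof of Proposition 5

Every $g\in L^2$ is the limit of splines $g_h\in V$ with $J(g_h)\to0$. For smooth $g$ with compact support in $(0,1)$, take $\Pi g$ and use (10). The general case follows by a diagonal argument.

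Let $f$ be one of $f_L$, $f_R$ and $f_0=pf_L+qf_R$. Let $u$ be its fit, normalized by $\int\kappa e^u=1$. Approximate $u^*=\log(f/\kappa)$ by $g_h$ as above, and test the score equation with $u-g_h$. Since $u$ and $u^*$ are bounded,

$$c\|u-u^*\|_2^2+J(u)\le C\|g_h-u^*\|_2+J(g_h)\to0.$$

The maximum of (2) therefore tends to $\int f\log(f/\kappa)$. Put $\pi=pf_L/f_0$, and let $\operatorname{kl}$ denote the Bernoulli divergence. We obtain $G\to\int\operatorname{kl}(\pi,p)f_0$.

Let $\hat f$ be the parent's fitted density and $\delta=f_L-f_R$. Since $\int\delta=0$,

$$\frac{2Q}{pq}=\sup_{g\in V}\Big\{2\int\delta g-\int g^2\hat f-2J(g)\Big\}.$$

The right side is at most $\int\delta^2/\hat f$, which tends to $\int\delta^2/f_0$ because $\hat f\ge c$ and $\hat f\to f_0$ in $L^2$. Taking $g_h\to\delta/f_0$ gives the matching lower bound. Hence $Q\to\int(\pi-p)^2f_0/(2pq)$.

It remains to bound $\operatorname{kl}(x,p)/(x-p)^2$ for $x\in[0,1]$. This ratio is at least $\log(q/p)/(q-p)$ (Ordentlich and Weinberger, 2005). It equals $\int_0^1(1-t)/\{x_t(1-x_t)\}\,dt$ with $x_t=p+t(x-p)$, so it is convex in $x$. Its maximum is thus one of the endpoint values $p^{-2}\log(1/q)$ and $q^{-2}\log(1/p)$. ∎

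### B.5 Proof of Theorem 6

Fix a child and replace $\nu_E$ by its regular representative. Let $\Psi(u)$ be the functional $g\mapsto\int\kappa e^ug\,d\mu+2J(u,g)$, and put $F_t=\Phi_E'(u^t)=\nu_E-\Psi(u^t)$. The Newton direction solves $\int\kappa e^{u^t}vg\,d\mu+2J(v,g)=F_t(g)$. Therefore

$$\Psi(u^t+\theta v)=(1-\theta)\Psi(u^t)+\theta\nu_E+\kappa e^{u^t}(e^{\theta v}-1-\theta v)\mu.\tag{17}$$

*The iterates stay bounded.* The functional $\Psi(u^0)$ is represented by the parent's regular measure, and the last term of (17) is nonnegative. By induction, $\Psi(u^t)$ is represented by a measure $\nu^t\ge\mu/A$. The line search ensures $|F_t|\le|F_0|\le C$, so $\nu^t(N_j)\le Ch$ for all $j$. The $N_j$ form a local partition of unity, so $\nu^t$ is $C$-regular. Theorem 2 gives $\sup|u^t|\le C$, uniformly in $t$.

*The gradients contract.* Let $\|\cdot\|_*$ be the norm dual to $(\|g\|_2^2+J(g))^{1/2}$. Lemma 10 and (8) give $\|v\|_\infty\le C|F_t|\le C$. Testing the Newton equation with $v$ gives $\|v\|_2\le C\|F_t\|_*$. For any $\theta\in(0,1]$, (17) then shows that the new gradient $F^+$ satisfies

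$$|F^+|\le(1-\theta+C_1\theta^2|F_t|)\,|F_t|,\qquad \|F^+\|_*\le(1-\theta+C_1\theta^2|F_t|)\,\|F_t\|_*.$$

Every trial step with $\theta\le1/(2C_1|F_t|)$ passes the test. Hence the accepted steps are at least $c$, and each is found after $O(1)$ halvings.

After $t_1\le C$ iterations, $C_1|F_{t_1}|\le1/2$ and $\|F_{t_1}\|_*\le C\|F_0\|_*$. From then on $\theta=1$, and

$$C_1|F_{t_1+j}|\le2^{-2^j},\qquad \|F_{t_1+j+1}\|_*\le C\,2^{-2^j}\|F_0\|_*.$$

On the segment from $u^t$ to the maximizer, the negative Hessian of $\Phi_E$ is comparable to $\|g\|_2^2+J(g)$. As in (15), this gives $\max\Phi_E-\Phi_E(u^t)\asymp\|F_t\|_*^2$. The iteration count follows.

*Cost.* In the basis $N_j$, the Hessian is positive definite with bandwidth $O(r)$, and $k<B$. Assembling and solving the Newton system takes $O(B)$ operations, as does each trial step. Each observation affects $O(r)$ basis sums, so the moments of all candidates are obtained in $O(dn+Sk)$ operations. ∎

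### B.6 Proof of Proposition 8

In (a)–(c) we specify the children by distributions. Their moments are interior points of the moment space, where $G$ and $Q$ are continuous, so large samples reproduce the examples.

Let $P$ be the parent's fitted distribution. We use two bounds:

$$Q\ge\frac{pq\,D(g)^2}{2\operatorname{Var}_Pg},\qquad G_E\le\operatorname{KL}(\nu'\,\|\,P).\tag{18}$$

The first holds for every nonconstant $g\in V$. The second holds for every probability measure $\nu'$ agreeing with $\nu_E$ on $V$, by the variational formula for relative entropy.

(a) With fixed knots, the cap holds automatically with $A=1/h$. Let $y_0$ be the center of a knot interval $I$, put $t=(y-y_0)/\zeta$, and let $\zeta\to0$.

For $G/Q\to\infty$, take $\nu_R=\mu$ and $\nu_L$ uniform on $\{|t|\le1\}$. The parent is regular uniformly in $\zeta$, so $u_0$ and $Q$ stay bounded. Meanwhile $\ell_L(-t^2)\ge-1-\log(\sqrt\pi\zeta)\to\infty$.

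For $G/Q\to0$, let $P$ have density proportional to $e^{-t^2/2}$ on $[0,1]$. Choose an odd function $\xi$ supported in $[-1,1]$, with $|\xi|\le1/2$ and

$$\int\xi(t)\,t\,e^{-t^2/2}dt=0<\int\xi(t)\,t^3e^{-t^2/2}dt.$$

Let the children be $(1\pm\xi(t))P$. The parent is $P$, which is its own fit. Taking $g=t^3$ in (18) shows that $Q$ stays away from zero.

The signed measure $\nu_L-P$ lives on $I$. Its moments about $y_0$ of orders $0,1,2$ vanish, and its third moment is positive and of order $\zeta^3$. Let $U$ be uniform on the right half of $I$, and choose $\eta=O(\zeta^3)$ so that $\eta U$ has that third moment. Let $\chi$ be a cubic polynomial in $t$ on $\{|t|\le1\}$, and zero elsewhere, such that

$$\int\chi t^j\,dP=-\eta\int t^j\,dU\quad(j=0,1,2),\qquad \int\chi t^3\,dP=0.$$

The matrix of this system has a nonsingular limit, so $\|\chi\|_\infty=O(\eta\zeta^{-2})=O(\zeta)$. Thus $\nu'=(1+\chi)P+\eta U$ is a probability measure agreeing with $\nu_L$ on $V$. By convexity,

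$$G_L\le\log\frac{1+\|\chi\|_\infty}{1-\eta}+\eta\operatorname{KL}(U\|P)=O(\zeta).$$

Using the left half of $I$ gives $G_R=O(\zeta)$.

(b) Let $U$ be uniform on a knot interval $I$. Take $p=h$, $\nu_L=(\mu+U)/2$ and $\nu_R=(\mu-p\nu_L)/q$. Both densities are at least $1/2$, and $P=\mu$.

By (18), $G$ is at most the mutual information between the response and the child label. This is at most the entropy of the label, which is $O(h\log(1/h))$. Some B-spline $N$ has mean at least $1/4$ on $I$. For small $h$ it satisfies $D(N)\ge c$ and $\operatorname{Var}_\mu N\le Ch$, so $Q\ge c$.

(c) Let $\xi=\mathbf 1_{[0,1/4)}-\mathbf 1_{[1/4,1/2)}$, and let the children have densities $1\pm\xi/2$. Take disjoint intervals $E_1,E_2\subset[1/2,1]$ of length $a^{-3}$, and set $z=\xi+a(\mathbf 1_{E_1}-\mathbf 1_{E_2})$. Then $P=\mu$, the children's means of $z$ are $\pm1/4$, and $Q\to1/16$ as $a\to\infty$.

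Mixing $\mu$ with the uniform distribution on $E_1$ or $E_2$, with weight $1/(4a)$ on the latter, reproduces these means. By (18) and convexity, $G\le3\log a/(4a)\to0$.

(d) By Proposition 4 the parent is regular with probability tending to one, and then $Q<\infty$.

Take $\lfloor K/15\rfloor$ disjoint windows of $15$ knot intervals. Let $X$ count the windows that contain exactly one observation of the left child, located in the middle interval. Then

$$\mathbb EX=\lfloor K/15\rfloor\,n_Lh(1-15h)^{n_L-1}\to\infty,\qquad \mathbb EX(X-1)\le\frac{(\mathbb EX)^2}{(1-15h)^2}.$$

By Chebyshev's inequality, $X\ge1$ with probability tending to one. Let $y_0$ be such an isolated observation.

The coefficient of $(y-y_0)^2$ on the uniform cubic B-spline centered at $x$ is $(x-y_0)^2-h^2/3$. Keep only the terms with $|x-y_0|\le5h$, and call their sum $g$. Then $g=(y-y_0)^2$ within $3h$ of $y_0$. Elsewhere only positive coefficients contribute, so $g\ge0$, and $g$ vanishes outside the window.

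Let $N$ be the B-spline centered nearest to $y_0$, and put $u=-ag+\frac12N\log a$ for $a\ge1$. Then $\int e^udy\le1+\sqrt\pi$, while $\nu_L(u)=N(y_0)\log a/(2n_L)\to\infty$ as $a\to\infty$. Hence $G=\infty$. ∎

## References

Allgower, E. L., Böhmer, K., Potra, F. A. and Rheinboldt, W. C. (1986). A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.* 23.

Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. *Ann. Statist.* 47.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19.

Bourel, M. (2026). A Bregman perspective on classification and regression trees. arXiv:2606.13984.

Chen, T. and Guestrin, C. (2016). XGBoost: A scalable tree boosting system. *KDD*.

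Crouzeix, M. and Thomée, V. (1987). The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces. *Math. Comp.* 48.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. *Numer. Math.* 23.

Gao, Z. and Hastie, T. (2022). LinCDE: Conditional density estimation via Lindsey's method. *J. Mach. Learn. Res.* 23. arXiv:2107.12713.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *Ann. Statist.* 49.

Kitagawa, J., Mérigot, Q. and Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21.

Koo, J.-Y. and Kooperberg, C. (2000). Logspline density estimation for binned data. *Statist. Probab. Lett.* 46.

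Lindsey, J. K. (1974). Comparison of probability distributions. *J. R. Stat. Soc. B* 36.

Liu, R.-R. and Guo, Z.-C. (2026). Hellinger decision trees for density ratio estimation: Finite-sample guarantees. arXiv:2611.25936.

Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28.

Ordentlich, E. and Weinberger, M. J. (2005). A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory* 51.

Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15.

Shadrin, A. Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Math.* 187.

Stone, C. J. (1989). Uniform error bounds involving logspline models. In *Probability, Statistics, and Mathematics: Papers in Honor of Samuel Karlin*. Academic Press.

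Stone, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* 18.
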